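# LTL Fragments under Standard Parameterisations: A Complete Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the parameterised complexity of LTL model checking for every non-empty set of operators from X, F, G, U and every combination of seven parameters: temporal depth, number of variables, treewidth and pathwidth of the formula, and treewidth, pathwidth and branching degree of the structure. We do the same for satisfiability and the four formula parameters. Each case is fixed-parameter tractable or complete for an explicit class; two of these classes are introduced here. This closes the gaps in the classification of Lück and Meier and corrects two of its entries. For depth $k$ and $v$ variables, a tower of $k+1$ exponentials in $O(v)$ suffices as parameter dependence. With until, this height is optimal for every fixed $k\ge1$ under the Exponential Time Hypothesis. With until and two variables, both problems are in P at depth $\log^*n-O(1)$ and PSPACE-complete at depth $\log^*n+O(1)$, where $n$ is the input length.

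## I. Introduction

Parameterised complexity asks which features of an input make a problem hard. A problem is fixed-parameter tractable (FPT) if it can be solved in time $f(\kappa)\cdot n^{O(1)}$, where $\kappa$ is the parameter. Negative answers differ in strength. A W[1]-hard problem may still have a polynomial algorithm for each fixed $\kappa$, whereas a para-NP-hard problem is NP-hard already for bounded $\kappa$.

Satisfiability and model checking for linear temporal logic (LTL) are PSPACE-complete [1], but FPT in the length of the formula [2]. Lück and Meier [3] examined finer parameters and found intractability almost everywhere. For temporal depth together with the width of the formula, most of their bounds are W[1]- or coW[1]-hardness without a matching upper bound. They asked for a parameter below formula length that makes all of LTL tractable, and proposed bounding the treewidths of formula and structure together.

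In this paper we settle all combinations of their parameters (Theorems 10 and 17). The main findings for model checking are as follows.

- Bounding all widths and the branching degree at once does not help. With until, the problem stays PSPACE-complete even if, in addition, either the depth or the number of variables is two. With F alone it stays coNP-complete at depth one.
- For X alone, parameterised by depth, it is coW[SAT]-complete. Adding formula pathwidth makes it complete for the complement of a uniform version of the W-hierarchy, which we call W[ω].
- For X and F, parameterised by depth, it is complete for the complement of a class ∃XNL that contains both para-NP and XNL. Adding the branching degree makes it para-coNP-complete.
- Unless P = PSPACE, full LTL is tractable exactly when both depth and number of variables are parameters, and the dependence on them is not elementary. We determine the height of the tower under the Exponential Time Hypothesis (ETH). For bounded formula pathwidth the dependence becomes elementary (Theorems 19 and 20).

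Two statements of [3] need correction. Theorem 20 there places satisfiability for X, parameterised by formula width alone, in FPT. That problem is para-NP-complete: moving X to the leaves can split one variable into unboundedly many. Theorem 30 there gives para-PSPACE-completeness for X and F with depth among the parameters. At each fixed depth this model checking problem is in coNP. So these statements fail unless P = NP and NP = PSPACE, respectively.

### A. Related Work

The closest work besides [3] is that of Demri and Schnoebelen [4]. They showed that bounding only the depth or only the number of variables preserves hardness in most fragments, and that bounding both gives polynomial time. Tractability for depth plus variables is thus essentially theirs; our contribution there is the dependence on the parameter. We also use their elimination of X by unfolding the structure, and adapt their coding of many variables by few (see also [5]). Both corrections above can be traced to results of [4]. Chains of diamonds as Kripke structures go back to Sistla and Clarke [1].

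Naming numbers by nested sets is the technique of Frick and Grohe [6]. It was applied to modal logic by Achilleos, Lampis and Mitsou [7], and related towers appear in the work of Pan and Vardi [8]. Our upper bound without until uses the idea of rankers [9]. Formula widths were studied for CTL in [10], restricted Kripke frames in [11], and symbolically given structures in [12]. The recent survey [13] still reports W[1]-hardness for formula widths in temporal logic.

### B. Organisation of this paper

Section II fixes notation. Section III treats satisfiability, then model checking, and finally the running time in the tractable case. Section IV lists open questions.

## II. Preliminaries

### A. Temporal Logic

For $T\subseteq\{\mathsf X,\mathsf F,\mathsf G,\mathsf U\}$, formulas of $\mathrm{LTL}(T)$ are built from variables with $\neg$, $\wedge$ and the operators in $T$. They are evaluated on infinite words whose *letters* are valuations, with the usual reflexive semantics. Other connectives and constants are abbreviations, and big conjunctions and disjunctions are bracketed to the left. We identify a letter with the conjunction of literals describing it.

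The nesting depth of temporal operators is $\mathrm{td}(\varphi)$, and the number of variables is $\mathrm{var}(\varphi)$. The equivalences $\mathsf G\alpha\equiv\neg\mathsf F\neg\alpha$ and $\mathsf F\alpha\equiv\top\mathsf U\alpha$ preserve depth. Every non-empty $T$ has one of four *types*:

- **X**, if $T=\{\mathsf X\}$;
- **F**, if $T\subseteq\{\mathsf F,\mathsf G\}$;
- **U**, if $\mathsf U\in T$;
- **FX**, otherwise.

A Kripke structure $\mathcal A=(W,R,V)$ is finite and has a total relation $R$. The largest number of successors of a world is $\Delta$. The problem $\mathrm{SAT}(T)$ asks whether $\varphi\in\mathrm{LTL}(T)$ holds on some word. Given $(\varphi,\mathcal A,w)$, the problem $\mathrm{MC}(T)$ asks whether all paths from $w$ satisfy $\varphi$, and $\mathrm{EMC}(T)$ asks whether some path does. Negating $\varphi$ changes each parameter by at most one. We therefore work with EMC and complement the classes at the end.

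### B. Parameterised Complexity

We follow [14], and assume that parameters are computable in fpt-time, as all ours are. Parameterised completeness refers to fpt-reductions. *Weighted satisfiability* asks whether a propositional formula over a given list of variables has a model with exactly $k$ true variables. With parameter $k$ it is complete for W[SAT].

**Definition 1.** W[ω] is the class of problems fpt-reducible to weighted satisfiability for formulas with unbounded fan-in $\wedge,\vee$ over literals, parameterised by $k$ plus the height of the formula.

Bounded height yields the levels of the W-hierarchy, so $\bigcup_t\mathrm W[t]\subseteq\mathrm W[\omega]\subseteq\mathrm{W[SAT]}$. The next class adds a certificate to XNL, that is, to nondeterministic space $f(\kappa)\log n$. For related classes with choice tapes see [15].

**Definition 2.** $(Q,\kappa)$ is in ∃XNL if there are a computable $f$, a constant $c$ and a nondeterministic machine $M$ with two read-only two-way input tapes such that, with $n=|x|+2$:

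- if $x\in Q$, then for some $y$ with $|y|\le f(\kappa(x))n^c$, the machine accepts $(x,y)$ using at most $f(\kappa(x))\log n$ work cells;
- if $x\notin Q$, then $M$ accepts $(x,y)$ for no $y$.

A computation table can be included in $y$ and checked in space logarithmic in its length. Hence ∃XNL is closed under fpt-reductions and contains para-NP. It also contains XNL, and therefore coW[1]. For bounded parameter its problems are in NP. So an ∃XNL-complete problem is not in para-NP unless coW[1] ⊆ para-NP, and it is not para-PSPACE-hard unless NP = PSPACE.

**Proposition 3** ([1], [4], [16]). *$\mathrm{SAT}(T)$ and $\mathrm{EMC}(T)$ are in PSPACE, and in NP for types X and F. For $\mathcal C\in\{\mathrm{NP},\mathrm{coNP},\mathrm{PSPACE}\}$, a problem that is $\mathcal C$-hard for bounded parameter values is para-$\mathcal C$-hard.*

ETH implies that 3SAT with $m$ variables has no $2^{o(m)}$-time algorithm [17]. We write $\exp_0(x)=x$ and $\exp_{j+1}(x)=2^{\exp_j(x)}$. The least $j$ with $\exp_j(1)\ge n$ is $\log^*n$.

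### C. Structural Treewidth and Pathwidth

As in [3], the *syntax graph* of $\varphi$ is its syntax tree with the leaves of each variable merged. Its treewidth and pathwidth are $\mathrm{tw}_\varphi$ and $\mathrm{pw}_\varphi$. The parameters $\mathrm{tw}_{\mathcal A}$ and $\mathrm{pw}_{\mathcal A}$ refer to the undirected graph underlying $\mathcal A$. We control pathwidth through the Strahler number [18], which we call rank.

**Definition 4.** A *spine* of $\varphi$ is a path from the root of the syntax tree to a leaf. The subformulas hanging off it are its *side formulas*. The *rank* $\mathrm{rk}(\varphi)$ is $0$ if $\varphi$ has no binary operator. Otherwise it is the least $r$ such that some spine, then called *optimal*, has only side formulas of rank below $r$.

Ranks and optimal spines can be computed bottom-up in polynomial time.

**Lemma 5.**

1. *A big conjunction or disjunction of formulas of rank at most $r$ has rank at most $r+1$. Substituting such formulas for the variables of a formula of rank $s$ gives rank at most $r+s$.*
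2. *If $m$ variables occur more than once in $\varphi$, then $\mathrm{pw}_\varphi\le\mathrm{rk}(\varphi)+m+1$.*
3. *$\mathrm{rk}(\varphi)\le2\,\mathrm{pw}_\varphi+1$.*

*Proof.* (1) For the first assertion, let the spine enter the leftmost operand and follow an optimal spine there. For the second, continue an optimal spine of the outer formula by one of the substituted formula, and use induction on $s$.

(2) A syntax tree of rank $r$ has pathwidth at most $r+1$. Indeed, take one bag for each edge of an optimal spine. At each spine node $u$, insert a decomposition of its side formula with $u$ added to every bag. For the syntax graph, also add the $m$ variables to all bags.

(3) If the rank is $r\ge1$, some node has two children of rank at least $r-1$. Otherwise, always descending to a child of largest rank would give a better spine. By induction, the syntax tree contains a subdivided complete binary tree of height $r$. Its inner nodes, which are not merged, contain one of height $r-1$. That tree has pathwidth $\lceil(r-1)/2\rceil$ [19]. ∎

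## III. Parameterised Complexity Results

### A. Satisfiability

We reduce from 3SAT and from the following problem InfRun. Given CNFs $\mathit{In}(\bar x)$ and $\mathit{Tr}(\bar x,\bar x')$, where $\bar x$ has $m$ variables, is there an infinite sequence $s^0,s^1,\ldots\in\{0,1\}^m$ with $\mathit{In}(s^0)$ and $\mathit{Tr}(s^t,s^{t+1})$ for all $t$?

InfRun is PSPACE-hard. Encode the configurations of a halting deterministic polynomial-space machine as in the Cook–Levin theorem. Let accepting configurations be their own successors, and give rejecting ones no successor.

**Definition 6.** Formulas $\bar\theta=(\theta_1,\ldots,\theta_m)$ are *independent* if there are words $\sigma_s$ for $s\in\{0,1\}^m$, all with the same first letter, such that $\sigma_s\models\theta_i$ iff $s_i=1$.

A *block code* consists of formulas $\mathit{start}$ and $\bar\theta$, a defined modality $\mathsf N$, and finite words $u_s$ with a common first letter, such that:

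1. On every word there is a partial map $\nu$ on positions, with $\nu(t)\ge t$, such that $\mathsf N\chi$ holds at $t$ iff $\nu(t)$ is defined and $\chi$ holds at $\nu(t)$.
2. In every word $u_{s^0}u_{s^1}\cdots$, the formula $\mathit{start}$ holds exactly at the first positions of the blocks, and $\nu$ maps each of these to the next. Moreover, $\theta_i$ holds at the first position of a block $u_s$ iff $s_i=1$.

**Lemma 7.** *For independent $\bar\theta$, a CNF $\gamma$ is satisfiable iff $\gamma(\bar\theta)$ is. For a block code, $(\mathit{In},\mathit{Tr})$ is in InfRun iff*
$$\Phi=\mathit{start}\wedge\mathit{In}(\bar\theta)\wedge\mathsf G\big(\mathit{start}\to(\mathsf N\,\mathit{start}\wedge\mathit{Tr}(\bar\theta,\mathsf N\bar\theta))\big)$$
*is satisfiable. In both cases a satisfiable formula has a model beginning with the common first letter.*

*Proof.* The first assertion is immediate. A solution $s^0,s^1,\ldots$ of InfRun gives the model $u_{s^0}u_{s^1}\cdots$ of $\Phi$. In any model of $\Phi$, all positions $\nu^t(0)$ are defined and satisfy $\mathit{start}$. The truth values of $\bar\theta$ at these positions form a solution. ∎

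Let $\langle\alpha\rangle\chi$ abbreviate $\neg\alpha\,\mathsf U\,(\alpha\wedge\chi)$. It says that there is a first position from now on satisfying $\alpha$, and that $\chi$ holds there. Every composition of such modalities meets condition 1.

**Theorem 8.** *For formulas with two variables and bounded rank, and hence bounded pathwidth, $\mathrm{SAT}(T)$ is NP-hard for types X and F and PSPACE-hard for types FX and U.*

*Proof.* Call the variables $p,q$ and the four letters $\triangleright,\mathtt a,\mathtt b,\mathtt c$. Given $s$, let $\ell_i$ be $\mathtt b$ if $s_i=1$ and $\mathtt c$ otherwise.

*Type X.* The formulas $\theta_i=\mathsf X^i\mathtt b$ are independent, as witnessed by $\triangleright\ell_1\cdots\ell_m\triangleright^\omega$.

*Type F.* Let $q_j$ be $q$ for odd $j$ and $\neg q$ for even $j$. Put
$$\rho_1=\mathsf Fq,\qquad \rho_{j+1}=\mathsf F(q_{j+1}\wedge\rho_j),\qquad \theta_i=\mathsf F(p\wedge\rho_i\wedge\neg\rho_{i+1}).$$
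Let $\sigma_s=z_{m+1}z_m\cdots z_1z_0^\omega$, where $z_i$ satisfies $q_i$, and satisfies $p$ iff $1\le i\le m$ and $s_i=1$. By induction on $j$, the formula $\rho_j$ holds at $z_i$ iff $i\ge j$. Thus $\bar\theta$ is independent.

*Type FX.* Use the block code with $u_s=\triangleright\ell_1\cdots\ell_m$, $\mathit{start}=\triangleright$, $\mathsf N=\mathsf X^{m+1}$ and $\theta_i=\mathsf X^i\mathtt b$.

*Type U.* Use the block code with $u_s=\triangleright\mathtt a\ell_1\cdots\mathtt a\ell_m$, $\mathit{start}=\triangleright$, $\mathsf N=\langle\neg\triangleright\rangle\langle\triangleright\rangle$ and $\theta_i=(\langle\mathtt a\rangle\langle\neg\mathtt a\rangle)^i\mathtt b$.

All $\theta_i$ have size $O(m)$ and rank at most two. Lemmas 5 and 7 finish the proof. ∎

Next we observe that the usual renaming of subformulas, carried out in the right order, keeps the pathwidth small.

**Lemma 9.** *Let $T$ have type F, FX or U. From $\varphi\in\mathrm{LTL}(T)$ one can compute in polynomial time an equisatisfiable $\psi\in\mathrm{LTL}(T)$ with $\mathrm{td}(\psi)\le2$ and $\mathrm{pw}_\psi=O(\mathrm{rk}(\varphi)+\mathrm{var}(\varphi))$.*

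*Proof.* Give each inner node $u$ a fresh variable $q_u$. For a leaf, let $q_u$ be its variable. Let $\delta_u$ state that $q_u$ is equivalent to the operator at $u$ applied to the variables of its children. Put $\psi=q_{\mathrm{root}}\wedge\mathsf G\bigwedge_u\delta_u$. This formula is equisatisfiable with $\varphi$ and has depth at most two.

List the nodes children first, always treating the child on the optimal spine before the side formula. A node is *pending* if it has been listed and its parent has not. By induction on the rank, at most $\mathrm{rk}(\varphi)+1$ nodes are pending at any time. Order the conjuncts $\delta_u$ accordingly.

For each inner node $u$, form a bag. It contains the nodes of $\delta_u$, the node of the big conjunction attaching $\delta_u$, the preceding such node, and the variables of the pending nodes. Each fresh $q_u$ then lies in the consecutive bags from $u$ to its parent. Finally, add to all bags the variables of $\varphi$, the variable $q_{\mathrm{root}}$, and the constantly many nodes outside the big conjunction. ∎

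**Theorem 10.** *Let $T\ne\emptyset$, and let $\kappa$ be the sum of a set $K\subseteq\{\mathrm{td},\mathrm{var},\mathrm{tw}_\varphi,\mathrm{pw}_\varphi\}$. Then $(\mathrm{SAT}(T),\kappa)$ is in FPT if $\mathrm{td},\mathrm{var}\in K$, or if $T=\{\mathsf X\}$ and $K$ contains $\mathrm{td}$ and one of the widths. In all other cases it is para-NP-complete for types X and F, and para-PSPACE-complete for types FX and U.*

*Proof.* The case $\mathrm{td},\mathrm{var}\in K$ is Theorem 19 below.

For $T=\{\mathsf X\}$ and depth $k$, replace each occurrence of $p$ below exactly $i$ operators $\mathsf X$ by a new variable $p_i$, and read $\mathsf X$ as an identity gate. This gives an equisatisfiable propositional formula. Replacing $p$ by $p_0,\ldots,p_k$ in all bags shows that its treewidth is below $(k+1)(\mathrm{tw}_\varphi+1)$. Propositional satisfiability is FPT in this treewidth [10].

In the other cases, membership is Proposition 3. If $\mathrm{td}\notin K$, hardness is Theorem 8. If $\mathrm{var}\notin K$ and $T$ is not of type X, apply Lemma 9 to the formulas of Theorem 8. The remaining case, $T=\{\mathsf X\}$ and $K=\{\mathrm{td}\}$, includes propositional satisfiability. ∎

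### B. Model checking

Let $\mathcal K_v$ be the structure whose worlds are the letters over $v$ variables, with all edges present. By the last assertion of Lemma 7, the reductions of Theorem 8 are also reductions to model checking.

**Corollary 11.** *The hardness results of Theorem 8 hold for $\mathrm{EMC}(T)$ on the fixed four-world structure $\mathcal K_2$.*

When the number of variables is unrestricted, sharing of variables is irrelevant. A formula is *read-once* if no variable occurs twice in it.

**Lemma 12.** *An instance of $\mathrm{EMC}(T)$ can be made read-once in polynomial time, without changing the shape of the syntax tree or the graph of the structure. Afterwards $\mathrm{tw}_\varphi\le1$ and $\mathrm{pw}_\varphi\le\mathrm{rk}(\varphi)+1$.*

*Proof.* Replace each occurrence of $p$ by a fresh variable that labels the same worlds as $p$. Then apply Lemma 5. ∎

In the following constructions, each world is labelled with its own name before Lemma 12 is applied.

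**Theorem 13.** *Restrict $\mathrm{EMC}(T)$ to read-once formulas of bounded rank and to structures with $\Delta=2$ and $\mathrm{pw}_{\mathcal A}\le3$. It is NP-hard at depth one for types F and FX, and PSPACE-hard at depth two for type U.*

*Proof.* A chain of $d$ diamonds has edges $u_{i-1}\to e_i^b\to u_i$ for $1\le i\le d$ and $b\in\{0,1\}$. Paths start in $u_0$. The bags $\{u_0,u_{i-1},u_i,e_i^b\}$ form a path decomposition, also if $u_d$ is identified with $u_0$.

For a CNF $\gamma$ with $m$ variables, take $d=m$ and a loop at $u_m$. Some path satisfies $\gamma(\mathsf Fe_1^1,\ldots,\mathsf Fe_m^1)$ iff $\gamma$ is satisfiable.

For an instance of InfRun, take $d=2m$ and identify $u_{2m}$ with $u_0$. Paths correspond to sequences $s^0,s^1,\ldots$, with one assignment per half-lap. The formula $\eta_i=\neg e_i^0\,\mathsf U\,e_i^1$ says that the next passage through diamond $i$ uses $e_i^1$. Let $\bar\alpha=(\eta_1,\ldots,\eta_m)$ and $\bar\beta=(\eta_{m+1},\ldots,\eta_{2m})$. A path satisfies
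$$\mathit{In}(\bar\alpha)\wedge\mathsf G(u_0\to\mathit{Tr}(\bar\alpha,\bar\beta))\wedge\mathsf G(u_m\to\mathit{Tr}(\bar\beta,\bar\alpha))$$
iff its sequence is a solution. Both formulas have bounded rank, so Lemma 12 applies. ∎

We turn to type X. The following lemma converts rank into height. It keeps the exponent of the size independent of the rank, as an fpt-reduction requires.

**Lemma 14.** *A propositional formula with $n$ leaves and rank at most $r\ge1$ is equivalent to an unbounded fan-in formula of height at most $2r^2$ with at most $(2r)^rn^2$ leaves. It can be computed in time polynomial in this bound and the input length.*

*Proof.* Push the negations to the variables and follow an optimal spine downwards. A side formula $\beta$ at a disjunction gives a test $\beta$ with result 1. At a conjunction it gives a test $\neg\beta$ with result 0. The final literal is a test with result 1. The value of the formula is the result of the first true test, or 0 if there is none.

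Let $t_1,t_2,\ldots$ be these at most $n$ tests, and let $q=\lceil n^{1/r}\rceil$. For an interval $J$ of indices, let $O_J$ say that $J$ contains a true test and that the first one has result 1. For a singleton, $O_J$ is the test or the constant 0. Otherwise, split $J$ into at most $q$ intervals $J_1,J_2,\ldots$ of length at most $\lceil|J|/q\rceil$, and put
$$O_J=\bigvee_a\Big(O_{J_a}\wedge\bigwedge_{i\in J_1\cup\cdots\cup J_{a-1}}\neg t_i\Big).$$
After $r$ rounds only singletons remain. So the formula has height at most $2r$ above the tests, and uses each test at most $1+r(q-1)\le rq$ times.

Treat the tests and their negations recursively, with the same $q$. The recursion has depth at most $r$, and each leaf is copied at most $(rq)^r\le(2r)^rn$ times. Constants can be simplified away. ∎

The *star over $D$* has a hub and a leaf for each element of $D$, with edges in both directions between the hub and each leaf. Its pathwidth is one.

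**Theorem 15.** *$(\mathrm{EMC}(\mathsf X),\mathrm{td})$ is W[SAT]-complete, and $(\mathrm{EMC}(\mathsf X),\mathrm{td}+\mathrm{pw}_\varphi)$ is W[ω]-complete. Both hardness results hold for read-once formulas on stars.*

*Proof.* Let $(\varphi,\mathcal A,w_0)$ have depth $k$. Take variables $z_{i,w}$ for $0\le i\le k$ and $w\in W$. Obtain $\varphi'$ by replacing each occurrence of $p$ below exactly $i$ operators $\mathsf X$ by $\bigvee_{w:\,p\in V(w)}z_{i,w}$, and deleting these operators. Consider
$$z_{0,w_0}\wedge\bigwedge_{i\le k}\bigvee_wz_{i,w}\wedge\bigwedge_{i<k}\ \bigwedge_{(w,w')\notin R}\neg(z_{i,w}\wedge z_{i+1,w'})\wedge\varphi'.$$
Its models of weight $k+1$ are the initial segments with $k+1$ worlds of the paths from $w_0$ that satisfy $\varphi$. This proves membership in W[SAT]. By Lemma 5 the formula has rank at most $2\,\mathrm{pw}_\varphi+O(1)$, so Lemma 14 gives membership in W[ω].

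Conversely, let $\gamma(x_1,\ldots,x_m)$ and a weight $k\ge1$ be given. Start at the hub of the star over $\{x_1,\ldots,x_m\}$. The $j$-th leaf of a path is at position $2j-1$. With $\theta_i=\bigvee_{j=1}^k\mathsf X^{2j-1}x_i$, the formula
$$\gamma(\bar\theta)\wedge\bigwedge_{1\le j<j'\le k}\ \bigwedge_i\neg(\mathsf X^{2j-1}x_i\wedge\mathsf X^{2j'-1}x_i)$$
says that the first $k$ leaves are distinct and form a model of $\gamma$. Its depth is below $2k$. If $\gamma$ has height $h$ with unbounded fan-in, the rank is at most $h+O(1)$. Now apply Lemma 12. ∎

For type FX the two operators supply different resources. The operator $\mathsf X$ gives a memory of $k$ worlds, and $\mathsf F$ gives a long certificate that can be consulted repeatedly.

**Theorem 16.** *Let $T$ have type FX. Then $(\mathrm{EMC}(T),\mathrm{td}+\Delta)$ is in para-NP, and $(\mathrm{EMC}(T),\mathrm{td})$ is ∃XNL-complete. Hardness holds for read-once formulas of bounded rank on stars.*

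*Proof.* Let $k=\mathrm{td}(\varphi)$. Eliminate $\mathsf G$. As $\mathsf X$ commutes with $\neg$, $\wedge$ and $\mathsf F$, we can rewrite $\varphi$ in logarithmic space as an $\mathsf F$-formula $\varphi'$ over the atoms $\mathsf X^ip$, $i\le k$.

A *window* is a walk $(w_0,\ldots,w_k)$ in $\mathcal A$. It satisfies $\mathsf X^ip$ iff $p\in V(w_i)$. Its successors arise by dropping $w_0$ and appending a successor of $w_k$. Paths of $\mathcal A$ correspond to paths of windows. There are at most $|W|\Delta^k$ windows, so Proposition 3 for type F gives the first assertion.

**Claim.** *$(\mathrm{EMC}(T),\mathrm{td})$ is in ∃XNL.*

Let $z$ be a window and $S$ a set of $\mathsf F$-subformulas of $\varphi'$. Write $(z,S)\models\chi$ if $\chi$ is true when its atoms are evaluated in $z$ and its maximal $\mathsf F$-subformulas by membership in $S$. This can be tested in logarithmic space [20]. A path $z_0z_1\cdots$ satisfies $\varphi'$ iff there are sets $S_t$ such that:

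1. $(z_0,S_0)\models\varphi'$;
2. $\mathsf F\chi\in S_t$ iff $(z_t,S_t)\models\chi$ or $\mathsf F\chi\in S_{t+1}$;
3. if $\mathsf F\chi$ is in all $S_t$, then $(z_t,S_t)\models\chi$ for infinitely many $t$.

Indeed, by induction on subformulas, conditions 2 and 3 hold exactly when $S_t$ is the set of $\mathsf F$-subformulas true at $t$.

By condition 2 the sets decrease. So their distinct values form a list of polynomial size, which we use as certificate. The machine stores a pointer into this list and guesses the path window by window, beginning with a window that starts in the initial world. At each step it keeps or advances the pointer, and it checks conditions 1 and 2.

After reaching the last set $S^*$, it stores the current window $z^*$ at a time of its choice. For one $\mathsf F\chi\in S^*$ after another, it then continues to a window $z$ with $(z,S^*)\models\chi$. Finally it accepts upon returning to $z^*$ after at least one step.

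This takes space $O((k+1)\log n)$. An accepting computation describes a lasso satisfying conditions 1–3. Conversely, a satisfying path gives an accepting computation, with $z^*$ any window that recurs infinitely often. ◇

**Claim.** *Every $(Q,\kappa)$ in ∃XNL reduces to $(\mathrm{EMC}(T),\mathrm{td})$, with formulas of bounded rank on stars.*

Take $M,f,c$ as in Definition 2, and an input $x$. After padding certificates and enlarging $f$ and $c$, we may assume the following. Certificates are bit strings of length exactly $m=f(\kappa(x))n^c$. The work tape is binary and consists of $d=f(\kappa(x))$ blocks of $\lceil\log n\rceil$ cells, initially zero. We discard moves that leave this tape, and make each accepting configuration its own successor.

Let $B$ be the set of possible block contents. Let $C$ be the set of *control values*, each consisting of a state and the three head positions. Both sets have fpt-size. For $g\in C$, let $i(g)$ be the block under the work head and $j(g)$ the position of the certificate head.

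A *move* is a tuple $(g,b,\beta,g',b')$ with the following property. With control value $g$, content $b$ in block $i(g)$ and certificate bit $\beta$, the machine on input $x$ can pass in one step to $g'$, leaving $b'$ in that block.

Take the star over the disjoint union of $C$, $B$ and $\{y_1,\ldots,y_m\}$, and start at the initial control value. A configuration is written as $d+2$ successive leaves: its control value, its $d$ blocks, and one spare leaf. Including the visits to the hub, it occupies $L=2d+4$ positions.

Certificate bit $j$ is represented by $\mathsf{GF}y_j$. Put $Y_j^1=\mathsf{GF}y_j$ and $Y_j^0=\neg\mathsf{GF}y_j$; at an end marker both are $\top$. Let $\mathit{Step}$ be the disjunction, over all moves, of
$$g\wedge\mathsf X^{2i(g)}b\wedge Y_{j(g)}^\beta\wedge\mathsf X^Lg'\wedge\mathsf X^{L+2i(g)}b'\wedge\bigwedge_{i\ne i(g)}\ \bigvee_{e\in B}(\mathsf X^{2i}e\wedge\mathsf X^{L+2i}e),$$
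where $i$ ranges over $1,\ldots,d$. Let $\mathit{Ctrl}$ and $\mathit{Acc}$ be the disjunctions of all control values and of the accepting ones. With $\mathbf 0$ the zero block, put
$$\psi=\bigwedge_{i=1}^d\mathsf X^{2i}\mathbf 0\ \wedge\ \mathsf F\mathit{Acc}\ \wedge\ \mathsf G\big(\mathit{Ctrl}\to(\mathit{Step}\wedge\neg\mathsf X^{2d+2}\mathit{Ctrl})\big).$$
This formula has fpt-size, depth $O(d)$ and bounded rank.

Suppose $M$ accepts $(x,y)$ within the space bound. Write down the computation, repeating its last configuration forever. Let the spare leaves cycle through those $y_j$ for which bit $j$ of $y$ is 1, or use $\mathbf 0$ if there are none. The resulting path satisfies $\psi$.

Conversely, on any path the truth of $\mathsf{GF}y_j$ does not depend on the position, so it defines a certificate $y$. If the path satisfies $\psi$, then by induction the control values occur exactly at the multiples of $L$. Each is followed by $d$ blocks, and consecutive configurations are related by a step of $M$ on $(x,y)$. By $\mathsf F\mathit{Acc}$ this computation accepts, so $x\in Q$. ◇

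Lemma 12 makes the formula read-once. ∎

**Theorem 17 (Main theorem).** *Let $T\neq\emptyset$, and let $\kappa$ be the sum of any set*
$$K\subseteq\{\mathrm{td},\mathrm{var},\mathrm{tw}_\varphi,\mathrm{pw}_\varphi,\mathrm{tw}_{\mathcal A},\mathrm{pw}_{\mathcal A},\Delta\}.$$
*The complexity of $(\mathrm{MC}(T),\kappa)$ is given by the following table. Every entry other than FPT denotes completeness.*

| In $K$ | Not in $K$ | Type X | Type F | Type FX | Type U |
|---|---|---|---|---|---|
| – | td | para-coNP | para-coNP | para-PSPACE | para-PSPACE |
| td, var | – | FPT | FPT | FPT | FPT |
| td, Δ | var | FPT | para-coNP | para-coNP | para-PSPACE |
| td | var, Δ, $\mathrm{pw}_\varphi$ | coW[SAT] | para-coNP | co∃XNL | para-PSPACE |
| td, $\mathrm{pw}_\varphi$ | var, Δ | coW[ω] | para-coNP | co∃XNL | para-PSPACE |

*Proof.* The rows cover every $K$. Row 1 follows from Corollary 11 and Proposition 3, and row 2 is Theorem 19.

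In the instances of Theorem 13, all parameters except var are bounded. With Proposition 3, this settles types F and U in rows 3–5. It also gives hardness for type FX in row 3, where membership is Theorem 16. For type X in row 3, try the at most $\Delta^{\mathrm{td}}$ relevant path prefixes, as in [3]. The remaining entries are Theorems 15 and 16. ∎

### C. The tractable case

We use the tableau algorithm in the following form. The nodes of its tableau are the truth assignments to $B$.

**Proposition 18** ([2]). *Let $B$ be a list of formulas, each a variable or a temporal operator applied to Boolean combinations of earlier members. Let $\varphi$ be a Boolean combination of members of $B$, and let all Boolean combinations be given by truth tables. Then satisfiability of $\varphi$ can be decided in time $2^{O(|B|)}$, and model checking in time $2^{O(|B|)}|\mathcal A|^{O(1)}$.*

**Theorem 19.** *Let $k=\mathrm{td}(\varphi)$ and $v=\mathrm{var}(\varphi)$. Both $\mathrm{SAT}(T)$ and $\mathrm{MC}(T)$ can be decided in time $f\cdot n^{O(1)}$ for each of the following bounds, in which all hidden constants are absolute:*

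1. *$f=\exp_{k+1}(O(v))$, for every $T$;*
2. *$f=\exp_{2\mathrm{pw}_\varphi+2}(O((k+v)^3))$, for every $T$;*
3. *$f=\exp_2(O(v(k+1)^2))$, if $\mathsf U\notin T$;*
4. *$f=2^{O(v(k+1))}$, if $T=\{\mathsf X\}$.*

*Proof.* (1) Let $B_0$ be the set of variables. A *description* over $B_j$ is a conjunction fixing the truth value of each member of $B_j$. Obtain $B_{j+1}$ by adding $\mathsf X\tau$, $\mathsf F\tau$ and $\neg\tau'\,\mathsf U\,\tau$ for all descriptions $\tau,\tau'$ over $B_j$.

For Boolean combinations $\alpha,\beta$ of $B_j$ we have
$$\alpha\,\mathsf U\,\beta\equiv\bigvee_{\tau\models\beta}\Big(\mathsf F\tau\wedge\bigwedge_{\tau'\models\neg\alpha\wedge\neg\beta}\neg\tau'\,\mathsf U\,\tau\Big),$$
where $\models$ is propositional. Both sides say that $\beta$ occurs and that no position before its first occurrence satisfies $\neg\alpha\wedge\neg\beta$. Also, $\mathsf X$ and $\mathsf F$ distribute over disjunctions. So a truth table for $\varphi$ over $B_k$ can be computed bottom-up in time $2^{O(|B_k|)}|\varphi|^{O(1)}$.

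The sizes $b_j=|B_j|$ satisfy $b_{j+1}\le2^{2b_j+2}$, and hence $2b_{j+1}+6\le2^{2b_j+6}$. Thus $b_k\le\exp_k(2v+6)$, and Proposition 18 applies.

(2) Put $\lambda=k+v+7$, $L_0=2\lambda$ and $L_{r+1}=\lambda^{3L_r}$. We shrink a formula of rank at most $r$ to an equivalent one with at most $L_r$ nodes, in polynomial time. For $r=0$, cancel double negations.

For rank $r+1$, first shrink the side formulas of an optimal spine. At most $M=\lambda^{L_r}$ distinct side formulas remain. The at most $k$ temporal operators on the spine cut it into at most $k+1$ Boolean segments. Suppose one segment contains the same side formula $\chi$ twice. Then we delete the lower occurrence, since $\chi\wedge C[\chi\wedge\psi]\equiv\chi\wedge C[\psi]$ for every Boolean context $C$.

After all such deletions, cancel double negations. Each segment now has at most $M$ conjunctions and $M+1$ negations. The size is therefore at most $(k+1)(M+1)(L_r+2)\le L_{r+1}$.

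Since $\lambda^2L_{r+1}\le2^{\lambda^2L_r}$, we get $L_r\le\exp_r(2\lambda^3)$. Apply Proposition 18 to the subformulas of the result, and use Lemma 5(3).

(3) Rewrite $\varphi$ as an $\mathsf F$-formula $\varphi'$ over the $v(k+1)$ atoms $\mathsf X^ip$, as in Theorem 16. Let $\Sigma$ be the set of valuations of these atoms; for this part we call them letters. For $u\in\Sigma^*$ and $a\in\Sigma$, define $\rho_\varepsilon=\top$ and $\rho_{au}=a\wedge\mathsf F\rho_u$.

On a fixed word, let $h(\chi)=\sup\{t+1:\chi\text{ holds at }t\}$, with $\sup\emptyset=0$. Then $\mathsf F\chi$ holds at $t$ iff $t<h(\chi)$. Write $h_u=h(\rho_u)$, so that $h_\varepsilon=\infty$.

Let $B$ consist of the atoms and of the formulas $\mathsf F\rho_u$ and $\mathsf F(\mathsf F\rho_u\wedge\neg\mathsf F\rho_{u'})$ for $|u|,|u'|\le k$. Then $|B|=2^{O(v(k+1)^2)}$. The truth values of $B$ at position 0 determine the first letter and the relative order of $0$ and the numbers $h_u$.

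We show that, for each subformula $\mathsf F\chi$ of $\mathsf F$-depth $j$, the value $h(\chi)$ is $0$ or some $h_u$ with $|u|\le j$, and that the order tells us which. Take the values $h(\chi')$ of the maximal $\mathsf F$-subformulas $\mathsf F\chi'$ of $\chi$, together with $0$ and $\infty$. By induction they cut $\mathbb N$ into non-empty intervals $[g,h_u)$ with $|u|<j$.

Within such an interval, the truth of $\chi$ depends only on the current letter. A letter $a$ occurs there iff $h_{au}>g$. In that case $h_{au}$ is the supremum of $t+1$ over its occurrences $t$ in the interval. Hence $h(\chi)$ is the largest $h_{au}$ arising from an interval and a letter that occurs in it and makes $\chi$ true there. If there is none, it is $0$.

This computes the truth value of $\varphi'$ from those of $B$. Assignments to $B$ that come from no word may receive any value. Now apply Proposition 18.

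(4) Apply Proposition 18 to $B=\{\mathsf X^ip:i\le k\}$. ∎

The heights in parts 1, 3 and 4 are optimal under ETH, and the height in part 2 is optimal up to a constant factor.

**Theorem 20.** *The following hold for both $\mathrm{SAT}(T)$ and $\mathrm{MC}(T)$.*

1. *Let $\mathsf U\in T$. There is a constant $c$ such that, for two variables, the problem is in P at depth at most $\log^*n-c$ and PSPACE-complete at depth at most $\log^*n+c$. For model checking, hardness holds on $\mathcal K_2$. So unless P = PSPACE, no algorithm has time $f(\mathrm{td}+\mathrm{var})n^{O(1)}$ with elementary $f$.*
2. *Assume ETH, let $\mathsf U\in T$ and fix $k\ge1$. At depth $k$, no algorithm has time $\exp_{k+1}(o(\mathrm{var}))n^{O(1)}$. For $k=1$ this also holds for types F and FX.*
3. *Assume ETH, let $\mathsf U\in T$ and fix $h\ge1$. For two variables and $\mathrm{pw}_\varphi\le h+7$, no algorithm has time $\exp_{h+1}(o(\mathrm{td}))n^{O(1)}$.*
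4. *Assume ETH. For type X and two variables, no algorithm has time $2^{o(\mathrm{td})}n^{O(1)}$.*

*Proof.* Let the source instance have $m\ge2$ variables, all of which occur, and let $1\le h\le\log^*m+1$. Put $m_h=m$ and $m_{j-1}=\lceil\log m_j\rceil$. For $j>1$ and $e<m_j$, let $\mathrm{bits}(e)\subseteq\{0,\ldots,m_{j-1}-1\}$ be the set of positions of the ones in the binary expansion of $e$.

We use *tokens* $t_e$ for $e<m_1$, and $\mathit{open}_j$ and $\mathit{close}_j$ for $1\le j\le h$. For $S\subseteq\{0,\ldots,m_j-1\}$, the word $\mathrm{code}_j(S)$ consists of $\mathit{open}_j$, one item for each $e\in S$, and $\mathit{close}_j$. The item is $t_e$ if $j=1$, and $\mathrm{code}_{j-1}(\mathrm{bits}(e))$ otherwise.

Suppose each token has a formula, denoted by the same symbol, that holds exactly where an occurrence of the token starts. Define
$$\mu_{1,e}=\neg\mathit{close}_1\,\mathsf U\,t_e,$$
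$$\mu_{j,e}=\neg\mathit{close}_j\,\mathsf U\,\Big(\mathit{open}_{j-1}\wedge\bigwedge_{i<m_{j-1}}\pm\mu_{j-1,i}\Big),$$
where $\mu_{j-1,i}$ is negated iff $i\notin\mathrm{bits}(e)$.

**Claim.** *At the start of an occurrence of $\mathrm{code}_j(S)$, the formula $\mu_{j,e}$ holds iff $e\in S$.*

The witness for the until cannot lie beyond the start of the closing token. For $j=1$ this proves the claim. For $j>1$, in that range $\mathit{open}_{j-1}$ holds exactly at the starts of the items. By induction, the conjunction holds at the item for $e'$ iff $\mathrm{bits}(e')=\mathrm{bits}(e)$, that is, iff $e'=e$. ◇

So the formulas $\mu_{h,e}$ are independent, as witnessed by the words $\mathrm{code}_h(S)^\omega$. Their size is at most $\prod_{j<h}O(m_j)$ times the size of the largest token formula. This is polynomial in $m$ for both of the following spellings of tokens.

*Spelling by letters.* Use distinct letters over $v=\lceil\log(m_1+2h)\rceil$ variables. Then $\mu_{h,e}$ has depth $h$.

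*Spelling with two variables.* Give $\mathit{open}_j$, $\mathit{close}_j$ and $t_e$ the numbers $3j$, $3j+1$ and $3e+2$. Spell a number with binary digits $d_1,\ldots,d_\ell$ as $\triangleright d_1\mathtt a\cdots d_\ell\mathtt a$, writing the digits as $\mathtt b$ and $\mathtt c$. In a concatenation of tokens no two neighbouring letters are equal. On such a word,
$$z_0\wedge\big(z_0\,\mathsf U\,(z_1\wedge(z_1\,\mathsf U\,(\cdots z_r)))\big)$$
holds exactly where the factor $z_0\cdots z_r$ starts, provided that neighbouring $z_i$ differ. Apply this to the spelling of the token followed by $\triangleright$. The resulting token formula has depth $2\ell+1$ and rank at most two. Brackets of level $j$ thus have depth $O(\log(j+1))\le j+O(1)$, and induction on $j$ gives
$$\mathrm{td}(\mu_{j,e})\le j+O(\log(m_1+1)),\qquad\mathrm{rk}(\mu_{j,e})\le j+2.$$

(1) Take $h=\log^*m+1$, so that $m_1=1$, and spell with two variables. Identify assignments with subsets $S$. The words $\mathrm{code}_h(S)$ form a block code with the formulas $\mu_{h,e}$, with $\mathit{start}=\mathit{open}_h$, and with $\mathsf N=\langle\neg\mathit{start}\rangle\langle\mathit{start}\rangle$. Lemma 7 reduces InfRun to formulas of depth $\log^*m+O(1)$, for satisfiability and for EMC on $\mathcal K_2$.

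Membership in P follows from Theorem 19(1), since $\exp_{k+1}(O(1))\le n$ for $k\le\log^*n-c$ and suitable $c$. For the last assertion, an elementary function of $\log^*n+O(1)$ is $O(n)$.

(2) Take $h=k$ and spell by letters. Then $v=\log^{(k)}m+O(1)$, where $\log^{(k)}$ is the $k$-fold logarithm. Lemma 7 reduces 3SAT to formulas of depth $k$, and $\mathcal K_v$ has $O(m)$ worlds. Since $\exp_{k+1}(o(v))=2^{o(m)}$, such an algorithm would refute ETH. For $k=1$, the formulas $\mathsf Ft_e$ can replace $\mu_{1,e}$.

(3) Spell with two variables and reduce from 3SAT. The formula has depth $O(\log^{(h)}m)$ and rank at most $h+4$. By Lemma 5, it and its negation have pathwidth at most $h+7$. Again the running time would be $2^{o(m)}$.

(4) The reduction for type X in Theorem 8 has depth $m$. ∎

## IV. Conclusion

We have classified LTL satisfiability and model checking for every non-empty operator set and every combination of the parameters of [3]. Unless P = PSPACE, the only way to make full LTL tractable with these parameters is to include both temporal depth and number of variables. Formula pathwidth does not give tractability, but in the tractable case it limits the height of the tower.

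Three questions remain. We do not know whether W[ω] = W[SAT], which would merge the last two rows of Theorem 17. For bounded pathwidth, our upper and lower bounds on the height of the tower differ by a factor of about two. Finally, we have not determined the smallest pathwidths at which the hardness results begin.

## References

[1] A. P. Sistla and E. M. Clarke. The complexity of propositional linear temporal logics. *J. ACM* 32(3), 1985.

[2] O. Lichtenstein and A. Pnueli. Checking that finite state concurrent programs satisfy their linear specification. *POPL*, 1985.

[3] M. Lück and A. Meier. LTL fragments are hard for standard parameterisations. arXiv:1504.06187, 2015. Theorem numbers refer to the arXiv version.

[4] S. Demri and Ph. Schnoebelen. The complexity of propositional linear temporal logics in simple cases. *Inf. Comput.* 174(1), 2002.

[5] M. Rybakov and D. Shkatov. On complexity of propositional linear-time temporal logic with finitely many variables. arXiv:1706.04108.

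[6] M. Frick and M. Grohe. The complexity of first-order and monadic second-order logic revisited. *Ann. Pure Appl. Logic* 130, 2004.

[7] A. Achilleos, M. Lampis and V. Mitsou. Parameterized modal satisfiability. arXiv:0912.4941.

[8] G. Pan and M. Y. Vardi. Fixed-parameter hierarchies inside PSPACE. *LICS*, 2006.

[9] P. Weis and N. Immerman. Structure theorem and strict alternation hierarchy for FO² on words. *Log. Methods Comput. Sci.* 5(3), 2009.

[10] M. Lück, A. Meier and I. Schindler. Parameterized complexity of CTL: A generalization of Courcelle's theorem. arXiv:1410.4044.

[11] L. Kuhtz and B. Finkbeiner. Weak Kripke structures and LTL. *CONCUR*, 2011.

[12] R. de Haan and S. Szeider. Parameterized complexity results for symbolic model checking of temporal logics. *KR*, 2016.

[13] N. Bezhanishvili, B. ten Cate, A. Ganguly and A. Meier. Modal fragments. arXiv:2603.05055, 2026.

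[14] J. Flum and M. Grohe. *Parameterized Complexity Theory*. Springer, 2006.

[15] C. Stockhusen and T. Tantau. Completeness results for parameterized space classes. arXiv:1308.2892.

[16] J. Flum and M. Grohe. Describing parameterized complexity classes. *Inf. Comput.* 187(2), 2003.

[17] R. Impagliazzo and R. Paturi. On the complexity of k-SAT. *J. Comput. Syst. Sci.* 62(2), 2001.

[18] J. Esparza, M. Luttenberger and M. Schlund. A brief history of Strahler numbers. *LATA*, 2014.

[19] P. Scheffler. *Die Baumweite von Graphen als ein Maß für die Kompliziertheit algorithmischer Probleme*. PhD thesis, Akademie der Wissenschaften der DDR, 1989.

[20] N. Lynch. Log space recognition and translation of parenthesis languages. *J. ACM* 24(4), 1977.
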